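\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lp}{\mathbb{L}_p}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Can one contrast select among arbitrary models for the $\ell_p$-loss?\\ The price of one-step model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
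\maketitle

\begin{abstract}
We study model selection for the $\ell_p$-loss, $1\le p<\infty$, in the Gaussian model $Y=\theta+\e\xi$ of dimension $N$. A one-step procedure minimizes the sum of a data-dependent criterion, which does not depend on the collection of models, and a deterministic penalty, which may. Such procedures are known to work for coordinate subspaces. We show that, for general models, they can be optimal only if $p=2$. For choosing between two points or two lines, with any fixed leading constant larger than one, their best remainder is of order $\e N^{1/p-1/(2p-2)}$ if $p$ is an even integer and $\e N^{1/p}/\sqrt{\log N}$ otherwise. Procedures that compare the models with each other achieve $\e N^{(1/p-1/2)_+}$. For penalties that depend only on the model and on a bound for the number of models, we also find the optimal dependence on that number. The lower bounds come from Condorcet cycles. They yield the optimal one-step rates for choosing between two Sobolev functions in white noise, and they show that no one-step procedure is uniformly robust in density estimation for the Hellinger or total variation distance.
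\end{abstract}

\section{Introduction}
Model selection uses the data $Y$ to choose one set in a list $(S_m)_{m\in\M}$. The aim is an \emph{oracle inequality}: the loss of the final estimator should not exceed a constant times the distance from the target to the best model, plus a small remainder. The standard method, due to Barron, Birg\'e and Massart \cite{BBM,BM01,Mas}, has two ingredients. A \emph{contrast} $\gamma(Y,t)$ measures how badly a candidate $t$ fits the data, and a penalty accounts for the size and the number of the models. One minimizes
\begin{equation}\label{classical}
\inf_{t\in S_m}\gamma(Y,t)+\pen(m).
\end{equation}
The contrast is chosen once and for all. For the quadratic loss, least squares serves every list of models, and only the penalty has to be adjusted.

For other losses, the general procedures have a different form: they compare the candidates with each other. This is true of the estimators built from tests for the Hellinger distance \cite{LC,Bir,BBS} and of minimum distance selection for the total variation distance \cite{Yat,DL}. It is also true of the selection rules for $\Lp$-losses \cite{Gol,GL,Lep} and for general norms \cite{JN}. The score of a candidate is then typically a maximum over its competitors, so that two optimization steps are nested.

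Lacour, Massart and Rivoirard \cite{LMR} asked whether a single minimization such as \eqref{classical} can be optimal for a non-Euclidean loss. They gave a positive answer, up to logarithmic factors in some cases, for weighted $\ell_p$-losses and coordinate subspaces. Their procedure, Penalized Comparison to Overfitting (PCO), amounts to \eqref{classical} with $\gamma(Y,t)=\|Y-t\|_p^p$. Its analysis uses that the models, the loss and the contrast all split along the same coordinates. This leaves open whether the $\ell_p$-loss has a contrast that works for arbitrary models, as least squares does for $p=2$.

The negative results we know of do not settle this. Some concern particular contrasts, such as likelihood or least squares \cite{BM93,Bir}. Others concern the best leading constant \cite{BKM}. It is also classical that the loss attached to a proper scoring rule is a Bregman divergence \cite{GR}. This suggests an obstruction, but it does not cover general functions of the data, nor inequalities with a large constant and a remainder.

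In this paper we prove that no such contrast is optimal when $p\ne2$, and we determine how much is lost by using the best one.

\subsection{One-step procedures for the Gaussian sequence model}
We observe
\begin{equation}\label{model}
Y=\theta+\e\xi,\qquad \theta\in\R^N,\quad \xi\sim\mathcal N(0,I_N),
\end{equation}
where $\e>0$ is known. A \emph{model} is an affine subspace of $\R^N$, possibly a single point, and collections of models are finite. We fix $1\le p<\infty$ and write $d_p(\theta,S)=\min_{t\in S}\|\theta-t\|_p$.

\begin{definition}\label{def}
A \emph{one-step procedure} consists of a criterion $\Gamma(Y,S)\in(-\infty,+\infty]$, defined for every model $S$ and measurable in $Y$, and of real numbers $\pen_\M(S)$, defined for every collection $\M$ and every $S\in\M$. Given $\M$, it selects
\[
\hat S\in\operatorname*{arg\,min}_{S\in\M}\big\{\Gamma(Y,S)+\pen_\M(S)\big\}
\]
and returns any estimator $\tilde\theta\in\hat S$. Ties are broken by a fixed total order on the models. The criterion may depend on $N$, $\e$, $p$ and on an auxiliary random variable, independent of $Y$, whose law does not depend on $\theta$ or $\M$.
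\end{definition}

No additivity, convexity, continuity or invariance is assumed. The definition contains \eqref{classical} for any contrast, and hence PCO. It also contains marginal likelihoods, hold-out criteria and random penalties computed from $(Y,S)$. It excludes terms that depend both on the data and on the competitors of $S$. Without this restriction, every selection rule would be one-step.

Our benchmark is the minimum distance method of \cite{Yat,Gol}. Consider $M$ models of dimension at most $D$, and set $k=1+D+\log M$. A volume argument gives a subset $H$ of the dual unit ball, with $\log|H|\lesssim k$, such that $\|t-t'\|_p\le2\max_{h\in H}|\langle h,t-t'\rangle|$ for all $t,t'$ in the union of the models. Let $\check\theta$ minimize $\max_{h\in H}|\langle h,Y-t\rangle|$ over this union. By the triangle inequality, its loss is at most $5\min_Sd_p(\theta,S)+4\e\max_{h\in H}|\langle h,\xi\rangle|$. Hence
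\begin{equation}\label{twostep}
\big(\E\|\check\theta-\theta\|_p^p\big)^{1/p}\le5\min_{S\in\M}d_p(\theta,S)+C_p\,\e N^{(1/p-1/2)_+}\sqrt k .
\end{equation}
This procedure is not one-step, since $H$ is built from the pairs of models.

\subsection{Contributions}
For $0<z\le1$, set
\[
\rho_p(z)=\begin{cases}z^{1/(2p-2)}&\text{if $p$ is an even integer,}\\ \big(\log(e/z)\big)^{-1/2}&\text{otherwise.}\end{cases}
\]
Let $\rho_p(z)=1$ for $z>1$, and define
\[
r_p(k)=\e N^{1/p}\rho_p(k/N).
\]
Our main result is that $r_p(1)$ is the order of the best remainder that a one-step procedure can guarantee for all pairs of points, or all pairs of lines. This holds for every fixed leading constant larger than one.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
&best one-step remainder&remainder in \eqref{twostep}\\\hline
$p=2$&$\e$&$\e$\\
$p=4,6,8,\dots$&$\e N^{\frac{p-2}{2p(p-1)}}$&$\e$\\
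other $p>2$&$\e N^{1/p}/\sqrt{\log N}$&$\e$\\
$1\le p<2$&$\e N^{1/p}/\sqrt{\log N}$&$\e N^{1/p-1/2}$
\end{tabular}
\end{center}
The gap is polynomial in $N$ for every $p\neq2$. The overfitting estimator $Y$ has risk of order $\e N^{1/p}$. So when $p$ is not an even integer, the guarantee of a one-step procedure improves on this risk by a factor $\sqrt{\log N}$ at most, even with two models.

The lower bound is Theorem~\ref{th:two}. Theorem~\ref{th:many} shows that $r_p(k)$ is the optimal remainder for $2^k$ models, when $k\le cN$ and the penalty depends only on the model and on $k$. The matching upper bounds, Theorems~\ref{th:even} and~\ref{th:all}, are oracle inequalities for affine subspaces in arbitrary position, with leading constant as close to one as we wish.

We then turn to functional models. Theorem~\ref{th:wn} gives the optimal one-step rate for choosing between two Sobolev functions in white noise. Theorem~\ref{th:dens} concerns density estimation. Under an arbitrarily small fixed misspecification, every one-step procedure can be made to choose the wrong one of two well separated densities, with a probability that does not decrease with the sample size. Thus the robust tests of \cite{Bir,BBS,DL} cannot be replaced by any contrast.

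\subsection{Plan of the paper and notation}
Section~\ref{sec:oracle} contains the oracle inequalities and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:np} deals with functional models. The proofs are in Section~\ref{sec:proofs}.

For $x\in\R^N$, $\|x\|_q$ is the usual $\ell_q$-norm and $|x|_q=N^{-1/q}\|x\|_q$. The standard Gaussian density is $\varphi$, the law of $X$ is $\law(X)$, and $\KL$ is the Kullback--Leibler divergence. We write $u\lesssim v$ if $u\le Cv$ for a constant $C$ that does not depend on $N$, $k$ or $\e$, and $u\approx v$ if also $v\lesssim u$. We fix an even real Schwartz function $\chi$ whose Fourier transform $\hat\chi$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and we set $\chi_\omega(x)=\omega\chi(\omega x)$.

\section{Oracle inequalities for arbitrary models}\label{sec:oracle}
Let $(S_m)_{m\in\M}$ be models of dimensions $D_m$. Let $x_m\ge0$ be weights with $\sum_me^{-x_m}\le1$, and set
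\[
k_m=1+D_m+x_m .
\]
We use contrasts of the form
\begin{equation}\label{contrast}
\gamma(Y,t)=\e^p\sum_{i=1}^N\psi\Big(\frac{Y_i-t_i}\e\Big).
\end{equation}
PCO corresponds to $\psi(x)=|x|^p$. We choose $\psi$ so that $\E\psi(u+\xi_1)$ is equal or close to $|u|^p$. This device comes from the estimation of $\Lp$-norms, where even integers also play a special role \cite{LNS,CL,HJM}.

\subsection{Even exponents}
Let $H_p$ be the monic Hermite polynomial of degree $p$, so that $\E H_p(u+\xi_1)=u^p$.

\begin{theorem}\label{th:even}
Let $p\ge4$ be an even integer and $\eta>0$. Take $\psi=H_p$ and $\pen(m)=K\,r_p(k_m)^p$, and let $(\hat m,\tilde\theta)$ minimize $\gamma(Y,t)+\pen(m)$ over $m\in\M$ and $t\in S_m$. If $K\ge K_0(p,\eta)$, then for all $\theta\in\R^N$,
\[
\E\|\tilde\theta-\theta\|_p^p\le(1+\eta)\min_{m\in\M}\big\{d_p(\theta,S_m)^p+2\,\pen(m)\big\}.
\]
\end{theorem}

For $p=2$, the same contrast is least squares and $r_2(k)^2=\e^2\min(k,N)$. This is the classical case \cite{BM01,Mas}.

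\subsection{General exponents}
For $\Omega\ge1$, let $\chi^\sharp_\Omega$ be the Schwartz function with Fourier transform $y\mapsto e^{y^2/2}\hat\chi(y/\Omega)$. It satisfies $\chi_\Omega^\sharp*\varphi=\chi_\Omega$.

\begin{theorem}\label{th:all}
Let $p\ge1$, $\eta>0$ and $1\le k\le N$. Take
\[
\psi=|\cdot|^p*\chi^\sharp_\Omega,\qquad\Omega^2=1+\frac{\log(N/k)}{18p(p+1)} .
\]
Assume that $k_m\le k$ for all $m$, and let $\tilde\theta$ minimize $\gamma(Y,\cdot)$ over $\bigcup_mS_m$. Then for all $\theta\in\R^N$,
\[
\E\|\tilde\theta-\theta\|_p^p\le(1+\eta)\min_{m\in\M}d_p(\theta,S_m)^p+C(p,\eta)\,\frac{\e^pN}{(\log(eN/k))^{p/2}} .
\]
\end{theorem}

For small $k$, these remainders are much larger than that of \eqref{twostep}. The next section shows that another contrast would not do better.

\section{Lower bounds for one-step procedures}\label{sec:lower}
\subsection{Two models}
\begin{theorem}\label{th:two}
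Let $1\le p<\infty$ and $C\ge1$. There are positive constants $c$, $A$, $N_0$, depending only on $p$ and $C$, with the following property. For every $N\ge N_0$ and every one-step procedure, there exist $t,t',\theta\in\R^N$, of $\ell_p$-norm at most $A\,r_p(1)$, such that
\[
\|t'-\theta\|_p\ge C\|t-\theta\|_p+c\,r_p(1)
\]
and the procedure, applied to the two points $t$ and $t'$, selects $t'$ with $\P_\theta$-probability at least $1/7$.
\end{theorem}

Since $C$ is arbitrary, the theorem also bounds from below the remainder of any oracle inequality in expectation, for any power of the loss. The target $\theta$ has to be allowed outside the models, since least squares is optimal for testing $\theta=t$ against $\theta=t'$.

\subsection{Large collections and linear models}
In the usual theory, the penalty of a model depends only on that model and on its weight. For $2^k$ models with equal weights, such a penalty can be included in $\Gamma$. The next result covers this situation.

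\begin{theorem}\label{th:many}
Let $1\le p<\infty$ and $C\ge1$. There are positive constants $c$, $A$, $N_0$, depending only on $p$ and $C$, with the following property. Let $1\le k\le N/N_0$ be an integer. For every one-step procedure with $\pen_\M=0$, whose criterion may depend on $k$, there exist $\theta\in\R^N$ and a collection $\M$ of at most $2^k$ points, of $\ell_p$-norm at most $A\,r_p(k)$, such that
\[
\E_\theta\|\tilde\theta-\theta\|_p^p\ge C\min_{t\in\M}\|t-\theta\|_p^p+c\,r_p(k)^p .
\]
\end{theorem}

\begin{corollary}\label{cor:lines}
Theorems~\ref{th:two} and~\ref{th:many} remain true, without the bounds on the norms, if points $t$ are replaced by one-dimensional linear subspaces $S$ and $\|t-\theta\|_p$ by $d_p(\theta,S)$.
\end{corollary}

A collection of $2^k$ points or lines with equal weights has $k_m\le3k$. These lower bounds therefore match the upper bounds of Section~\ref{sec:oracle}. Gaussian noise satisfies the assumptions of \cite{LMR}, so the corollary also shows that some restriction on the models, such as theirs to coordinate subspaces, is necessary.

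\subsection{Condorcet cycles}
By \eqref{twostep}, the data contain enough information to choose well between any two points. The usual testing arguments therefore cannot prove Theorem~\ref{th:two}. We use instead that the choices of a one-step procedure on different pairs are linked. The following lemma is a form of cyclic monotonicity, as used in mechanism design \cite{Roc}. Here the data include the auxiliary variable.

\begin{lemma}\label{lem:cycle}
Let $(S_j)_{j\in\Z/J\Z}$ be models with $S_j\ne S_{j+1}$, and let $y^+,y^-$ be two values of the data. A one-step procedure, applied to the pairs $\{S_j,S_{j+1}\}$, cannot select $S_j$ on $y^+$ and $S_{j+1}$ on $y^-$ for every $j$.
\end{lemma}
\begin{proof}
Let $\pi_j$ be the penalty of $S_{j+1}$ minus that of $S_j$ in the $j$-th pair. The selections on $y^+$ give $\Gamma(y^+,S_j)\le\Gamma(y^+,S_{j+1})+\pi_j$ for all $j$. These are not all ties, because a total order has no cycle. In particular the values of $\Gamma$ are finite, since one infinite value would make all of them infinite. Summing gives $\sum_j\pi_j>0$. In the same way, the selections on $y^-$ give $\sum_j\pi_j<0$.
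\end{proof}

We build three random points and artificial data which, seen with any two consecutive points, look like an observation of a target much closer to the first. A good procedure would then prefer the first point to the second, the second to the third, and the third to the first. The construction is done coordinate by coordinate.

\begin{proposition}\label{prop:key}
Let $p\ge1$ and $\eta,\beta>0$. There exist an exchangeable real triple $T=(T_1,T_2,T_3)$ taking finitely many values, a real random variable $\vartheta$ on the same space, and $c_1>0$, such that:
\begin{enumerate}
\item[(i)] $\Delta:=\E|T_1-T_2|^p>0$ and $\E|\vartheta-T_1|^p\le\eta\Delta$.
\item[(ii)] For every integer $n\ge1$, there are probability densities $h_T$ on $\R$, unchanged by cyclic permutations of $T$, such that
\[
\KL\big(\law(T_1,T_2,a\vartheta+\xi_1),\ \law(T_1,T_2,Z)\big)\le\beta/n,\qquad a=c_1\rho_p(1/n).
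\]
Here $Z$ has density $h_T$ given $T$, and $\xi_1\sim\mathcal N(0,1)$ is independent of $(T,\vartheta)$.
\end{enumerate}
\end{proposition}

The proof rests on the identities
\begin{equation}\label{balance}
\E\big[\vartheta^lf(T_1)\big]=\E\big[\vartheta^lf(T_2)\big]\quad\text{for all functions $f$ and all }0\le l\le L .
\end{equation}
They are a conditional version of the moment matching of \cite{LNS,CL}, and they explain the rates. If $p$ is even, \eqref{balance} with $L=p-1$ forces $\E|\vartheta-T_1|^p=\E|\vartheta-T_2|^p$, which contradicts (i) for small $\eta$. We must therefore stop at $L=p-2$, and the first unmatched moment contributes $a^{2p-2}$ to the divergence. For the other values of $p$, there is no limit on $L$.

\section{Nonparametric models}\label{sec:np}
Definition~\ref{def} and Lemma~\ref{lem:cycle} apply to any statistical experiment. In this section the models are single functions.

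\subsection{Gaussian white noise}
We observe $dX(x)=f(x)\,dx+\e\,dW(x)$ on $[0,1]$. For an integer $s\ge1$ and $R>0$, let $\mathcal W$ be the set of periodic functions with $\|f\|_{\Lp}+\|f^{(s)}\|_{\Lp}\le R$. Set
\[
v_\e=\begin{cases}\e^{2s/(2s+1-\frac1{p-1})}&\text{if $p$ is an even integer,}\\[2pt] \big(\e^2/|\log\e|\big)^{s/(2s+1)}&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{th:wn}
Let $1\le p<\infty$, $p\ne2$, and $C\ge1$. There are positive constants $c=c(p,s,R,C)$ and $C_0=C_0(p,s,R)$ such that the following holds for $\e$ small enough.
\begin{enumerate}
\item[(i)] For every one-step procedure, there exist $g,g',f\in\mathcal W$ with $\|g'-f\|_{\Lp}\ge C\|g-f\|_{\Lp}+c\,v_\e$, such that $g'$ is selected from $\{g,g'\}$ with $\P_f$-probability at least $1/7$.
\item[(ii)] There is a one-step procedure whose choice $\tilde f$ between $g$ and $g'$ satisfies, for all $g,g',f\in\mathcal W$,
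\[
\big(\E\|\tilde f-f\|_{\Lp}^p\big)^{1/p}\le C_0\big(\min\{\|g-f\|_{\Lp},\|g'-f\|_{\Lp}\}+v_\e\big).
\]
\end{enumerate}
\end{theorem}

For $p<2$, the method of \eqref{twostep} has a remainder of order $\e$, because the dual unit ball is contained in that of $\mathbb L_2$. With a contrast, choosing between two known functions is almost as hard as estimating an unknown element of $\mathcal W$, for which the rate is $\e^{2s/(2s+1)}$.

\subsection{Density estimation}
We observe $n$ independent variables with law $P$ on $[0,1]$, and the candidates are laws with a density. We denote by $\TV$ the total variation distance and by $h$ the Hellinger distance, normalized by $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Recall that $h^2\le\TV$.

\begin{theorem}\label{th:dens}
Let $J\ge4$ be an even integer. For every $n\ge1$ and every one-step procedure, there exist laws $P,Q,Q'$ with piecewise constant densities such that
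\[
\TV(P,Q)\le\frac1{2J},\qquad h^2(Q,Q')\ge\frac1{18},
\]
and $Q'$ is selected from $\{Q,Q'\}$ with $P^{\otimes n}$-probability at least $1/(3J)$.
\end{theorem}

For large $J$, the robust tests of \cite{Bir,DL} make this error with a probability exponentially small in $n$. In contrast, let $d=h$ or $d=\TV$, let $C\geq1$, and let $\delta_n\to0$. By the theorem, no one-step procedure satisfies $d(P,\hat Q)\le C\min\{d(P,Q),d(P,Q')\}+\delta_n$ with probability $1-\delta_n$ for all $P,Q,Q'$, once $n$ is large.

\section{Proofs}\label{sec:proofs}
By scaling, we take $\e=1$ in Sections~\ref{pf:oracle} and~\ref{pf:lower}.

\subsection{Proofs of the results of Section~\ref{sec:oracle}}\label{pf:oracle}
In this section, $C$ denotes constants that depend only on $p$ and $\eta$. Both contrasts are continuous and coercive, so the minimizers exist. Let $V_m$ be the linear span of $\theta-S_m$. Its dimension is at most $D_m+1$.

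\subsubsection{Technical lemmas}
Let $\zeta_1,\dots,\zeta_N$ be independent uniform signs, independent of $\xi$. Given functions $f_i(u,\xi_i)$, set
\[
\nu(u)=\frac1N\sum_i\big(f_i(u,\xi_i)-\E f_i(u,\xi_i)\big),\qquad\nu^\circ(u)=\frac2N\sum_i\zeta_if_i(u,\xi_i).
\]
The symmetrization inequality holds for every even convex functional of the process. In particular, for any deterministic function $b$,
\begin{equation}\label{sym}
\E\sup_{m,\,u\in V_m}\big[|\nu(u)|-b(m,u)\big]_+\le\E\sup_{m,\,u\in V_m}\big[|\nu^\circ(u)|-b(m,u)\big]_+ .
\end{equation}
We also use a classical bound for sums of signs.

\begin{lemma}\label{lem:rad}
For $w\in\R^N$, $1\le q\le2$ and $x>0$, with probability at least $1-2e^{-x}$,
\[
\Big|\frac1N\sum_i\zeta_iw_i\Big|\le3\,(x/N)^{1-1/q}\,|w|_q .
\]
\end{lemma}
\begin{proof}
Let $\lambda=|w|_q(N/x)^{1/q}$. The entries with $|w_i|>\lambda$ satisfy $\sum|w_i|\le x\lambda$. The others satisfy $\sum w_i^2\le x\lambda^2$. By Hoeffding's inequality, these contribute at most $\sqrt2\,x\lambda$ with probability $1-2e^{-x}$.
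\end{proof}

\subsubsection{Proof of Theorem~\ref{th:even}}
Write $u=\theta-t$. The identity $H_p(u+x)=\sum_j\binom pju^jH_{p-j}(x)$ gives
\[
\frac{\gamma(Y,t)}N=|u|_p^p+\frac1N\sum_iH_p(\xi_i)+\sum_{j=1}^{p-1}\nu_j(u),\qquad\nu_j(u)=\binom pj\frac1N\sum_iu_i^jH_{p-j}(\xi_i).
\]
Each $\nu_j(u)$ is centered. We claim that, for each $j$ and a constant $K_1=K_1(p,\eta)$,
\begin{equation}\label{claim1}
\E\sup_{m,\,u\in V_m}\big[|\nu_j(u)|-\eta|u|_p^p-K_1\rho_p(k_m/N)^p\big]_+\le K_1\rho_p(1/N)^p .
\end{equation}
Assume this, and let $K\ge pK_1$. Compare the penalized contrast at $(\hat m,\tilde\theta)$ with its value at the point of $S_m$ closest to $\theta$. Taking expectations gives
\[
(1-p\eta)\,\E\|\tilde\theta-\theta\|_p^p\le d_p(\theta,S_m)^p+\pen(m)+K\,r_p(1)^p .
\]
Since $k_m\ge1$, the theorem follows after renaming $\eta$.

We prove \eqref{claim1}. By \eqref{sym}, we may replace $\nu_j$ by $\nu_j^\circ$. Let $W_i=\binom pjH_{p-j}(\xi_i)$, and define $q$ and $q'$ by
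\[
1-\frac1q=\frac{p-j}{2p-2},\qquad\frac1{q'}=\frac1q-\frac jp=(p-j)\Big(\frac1p-\frac1{2p-2}\Big).
\]
Then $1<q\le2$, and $q'<\infty$ because $p>2$. H\"older's inequality gives $|(u_i^jW_i)_i|_q\le|u|_p^j|W|_{q'}$. In particular, $|\nu_j^\circ(u)|\le2|u|_p^j|W|_{q'}$ always holds.

The function $\nu_j^\circ$ is a homogeneous polynomial of degree $j$. By polarization, its Lipschitz constant on the unit ball of $(V_m,|\cdot|_p)$ is at most $C$ times its supremum norm on that ball. This norm is thus at most twice the maximum over a fixed net with at most $e^{C(D_m+1)}$ points. We condition on $\xi$ and apply Lemma~\ref{lem:rad} at these points, with $x=C(D_m+1)+x_m+y$. With conditional probability at least $1-2e^{-y}$, for all $m$ and $u\in V_m$,
\[
|\nu_j^\circ(u)|\le C\,|W|_{q'}\,|u|_p^j\,\rho_p\Big(\frac{k_m+y}N\Big)^{p-j}.
\]
Let $G=1+N^{-1}\sum_i|W_i|^{q'}$. Since $p/(p-j)\le q'$, we have $|W|_{q'}^{p/(p-j)}\le G$. The function $\rho_p^p$ is subadditive, so Young's inequality bounds the last display by
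\[
\eta|u|_p^p+CG\,\rho_p(k_m/N)^p+CG(1+y)\,\rho_p(1/N)^p .
\]
We integrate over $y$ and use $\rho_p\le1$. The left-hand side of \eqref{claim1} is then at most $\E(CG-K_1)_++C'\rho_p(1/N)^p$, where $C'=C'(p,\eta)$. If $K_1\ge C(\E G+1)$, the first term is at most $C\operatorname{Var}(G)\lesssim1/N\le\rho_p(1/N)^p$. This proves \eqref{claim1} for $K_1$ large enough. \qed

\subsubsection{Proof of Theorem~\ref{th:all}}
We use the inequality $\big||u+y|^p-|u|^p\big|\le C(|u|^{p-1}|y|+|y|^p)$. Since $\E\psi(u+\xi_1)=(|\cdot|^p*\chi_\Omega)(u)$ and $\int\chi=1$, it gives
\begin{equation}\label{bias}
\big|\E\psi(u+\xi_1)-|u|^p\big|\le\eta|u|^p+C\Omega^{-p},\qquad u\in\R .
\end{equation}
The Fourier transform of $\chi_\Omega^\sharp$ is supported in $[-2\Omega,2\Omega]$. Its derivatives of any fixed order are bounded by $e^{2\Omega^2}$ times a polynomial in $\Omega$. Hence $\int(1+|y|)^p|\chi_\Omega^\sharp(y)|\,dy\le CB$, where $B=e^{3\Omega^2}$. Also $\int\chi_\Omega^\sharp=1$. The function $f(u,x)=\psi(u+x)-|u|^p$ therefore satisfies
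\begin{equation}\label{fbounds}
|f(u,x)|\le CB(1+|u|)^{p-1}(1+|x|)^p,\qquad|\partial_uf(u,x)|\le CB(1+|u|+|x|)^{p-1}\quad\text{a.e.}
\end{equation}
Let $\nu$ be the centered process built from the $f(u_i,\xi_i)$, and let $z=k/N$. We claim that
\begin{equation}\label{claim2}
\E\sup_{m,\,u\in V_m}\big[|\nu(u)|-\eta|u|_p^p\big]_+\le CB^{p+1}z^{1/(3p)} .
\end{equation}
By the choice of $\Omega$, the right-hand side is at most $Cz^{1/(6p)}\le C\Omega^{-p}$. Compare the contrast at $\tilde\theta$ with its value at the point of $\bigcup_mS_m$ closest to $\theta$. With \eqref{bias}, this gives
\[
(1-2\eta)\,\E\|\tilde\theta-\theta\|_p^p\le(1+\eta)\min_md_p(\theta,S_m)^p+CN\Omega^{-p},
\]
which is the theorem after renaming $\eta$.

To prove \eqref{claim2}, we pass to $\nu^\circ$ and condition on $\xi$. Let $W_i=(1+|\xi_i|)^p$ and $1/q=1-1/(2p)$. By \eqref{fbounds} and H\"older's inequality,
\[
|(f(u_i,\xi_i))_i|_q\le CB(1+|u|_p)^{p-1}|W|_{2p}.
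\]
Thus $|\nu^\circ(u)|\le\eta|u|_p^p$ whenever $|u|_p\ge G:=C_1B|W|_{2p}$, for a large constant $C_1\ge1$. On the ball $|u|_p\le G$, the last display is at most $CG^p$.

The ball of radius $G$ in $V_m$ has a $Gz$-net with at most $(3/z)^k$ points. By the second bound in \eqref{fbounds}, moving $u$ to the nearest point of the net changes $\nu^\circ(u)$ by at most $CBG^pz$. We apply Lemma~\ref{lem:rad} on these nets with $x=k\log(3/z)+k+y$. With conditional probability at least $1-2e^{-y}$, the supremum of $|\nu^\circ|$ over all the balls is at most $CBG^p(1+y)z^{1/(3p)}$. Integrating over $y$ and using $\E G^p\le CB^p$ proves \eqref{claim2}. \qed

\subsection{Proofs of the results of Section~\ref{sec:lower}}\label{pf:lower}
\subsubsection{A solution of the moment identities}
\begin{lemma}\label{lem:finite}
Let $L\ge0$ be an even integer, $p\notin\{2,4,\dots,L\}$ and $\eta>0$. There exist a finite set $F\subset\R$, an exchangeable law $\Pi$ that charges every point of $F^3$, and a random vector $(\vartheta,T_1,T_2)$ taking finitely many values, with the following properties. The law of $(T_1,T_2)$ is the two-dimensional marginal of $\Pi$, the identities \eqref{balance} hold, and $\E|\vartheta-T_1|^p<\eta\,\E|T_1-T_2|^p$.
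\end{lemma}
\begin{proof}
\emph{Step 1: two laws with the same moments.} For an integer $B\ge2$, write
\[
\prod_{l=1}^{L/2}(1-B^{-2l}x)=\sum_{i=0}^{L/2}\alpha_ix^i .
\]
Then $\sum_i\alpha_i(B^i)^{2l}=0$ for $1\le l\le L/2$. As $B\to\infty$, we have $|\alpha_i|B^{ip}\sim B^{i(p-1-i)}$. This exponent is concave in $i$, and its increment from $i-1$ to $i$ is $p-2i\ne0$. It therefore has a unique maximizer $i^*$. Changing all the signs if necessary, we assume that $\alpha_{i^*}>0$.

Let $U$ and $V$ be independent symmetric variables with
\[
\P(|V|=B^i)=\frac{(\alpha_i)_+}{\sum_j|\alpha_j|},\qquad\P(|U|=B^i)=\frac{(-\alpha_i)_+}{\sum_j|\alpha_j|},
\]
the remaining mass being at $0$. They are integer-valued and have the same moments up to order $L+1$. For $B$ large, $\E|U|^p<\eta\,\E|V|^p$. By Jensen's inequality, it follows that
\begin{equation}\label{UV}
\E|U|^p<\eta\,\E|U-V|^p .
\end{equation}

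\emph{Step 2: translation and clipping.} Let $F=\{0,\dots,M\}$, and let $[x]$ be the point of $F$ closest to $x\in\Z$. Let $\mu$ be the restriction of the measure
\[
\sum_{z\in\Z}\law\big(z,[z+U],[z+V]\big)
\]
to the triples $(z,t,t')$ with $t\ne t'$. It has finite support. The measure $\sum_z\law(z+U,z+V)$ gives mass $\P(V-U=y-x)$ to $(x,y)$, so it is symmetric. Hence the $(t,t')$-marginal of $\mu$ is symmetric.

We check that $\int z^l(f(t)-f(t'))\,d\mu=0$ for $l\le L$. By linearity, it suffices to take $f(t)=\1_{t\ge j}$ with $1\le j\le M$. Let $Q$ be a polynomial of degree $l+1$ with $Q(x+1)-Q(x)=x^l$. The integral equals
\[
\E\sum_{z\in\Z}z^l\big(\1_{z\ge j-U}-\1_{z\ge j-V}\big)=\E\,Q(j-V)-\E\,Q(j-U)=0 .
\]

Clipping matters only for the values of $z$ within distance $B^{L/2}$ of $0$ or $M$. As $M\to\infty$, we thus have
\[
\int|z-t|^p\,d\mu\le M\,\E|U|^p+O(1),\qquad\int|t-t'|^p\,d\mu\ge M\,\E|U-V|^p-O(1).
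\]
By \eqref{UV}, we can fix $M$ so that the first integral is less than $\eta$ times the second. Let $(z,t,t')$ be a random vector whose law is $\mu$, normalized.

\emph{Step 3: the triple.} Let $\Pi_0$ be the law of a uniform random permutation of $(t,t,t')$. Give $(\vartheta,T_1,T_2)$ the law $\frac23\law(z,t,t')+\frac13\law(t,t,t)$. All the requirements then hold with $\Pi_0$, except that of full support. To obtain it, we mix this construction with the one in which $T$ is uniform on $F^3$ and $\vartheta=0$. The latter satisfies \eqref{balance}, and the strict inequality is preserved if its weight is small.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:key}}
If $p$ is an even integer, let $L=p-2$. Otherwise, let $L$ be an even integer larger than $p$. We apply Lemma~\ref{lem:finite}, let $T$ have law $\Pi$, and denote by $\kappa_{t,t'}$ the law of $\vartheta$ given $(T_1,T_2)=(t,t')$. The constants $C$ and $c$ below may depend on these objects, but not on $a$ or $n$.

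\paragraph{Step 1: signed measures indexed by triples.}
Fix $0\le l\le L$ and set $m(t,t')=\E[\vartheta^l\1_{T_1=t,\,T_2=t'}]$. By \eqref{balance}, the two marginals of $m$ are equal to the same function $\bar m$. With $\lambda=1/|F|$, define
\begin{align*}
G_l(t_1,t_2,t_3)={}&\lambda\big(m(t_1,t_2)+m(t_2,t_3)+m(t_3,t_1)\big)\\
&-\lambda^2\big(\bar m(t_1)+\bar m(t_2)+\bar m(t_3)\big)+\lambda^3\,\E\vartheta^l .
\end{align*}
This function is cyclically invariant, and its sum over $t_3$ is $m(t_1,t_2)$.

For $T\in F^3$, let $\tau_T$ be the unique signed measure on $\{0,\dots,L\}$ with total mass $1$ and with $l$-th moment $G_l(T)/\Pi(T)$ for $1\le l\le L$. It is cyclically invariant in $T$. Moreover,
\[
\bar\tau_{t,t'}:=\E[\tau_T\mid T_1=t,\,T_2=t']
\]
has the same moments as $\kappa_{t,t'}$ up to order $L$.

\paragraph{Step 2: smoothing gives probability densities.}
For a signed measure $\sigma$ and $0<a\le1$, let $g_\sigma(y)=\int\varphi(y-az)\,\sigma(dz)$. Suppose that $\sigma$ is one of the finitely many measures $\tau_T$, $\bar\tau_{t,t'}$, $\kappa_{t,t'}$. They have mass $1$ and finite support, and
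\[
g_\sigma(y)/\varphi(y)=\int e^{azy-a^2z^2/2}\,\sigma(dz).
\]
This ratio is bounded in $\mathbb L_4(\varphi)$. For small constants $c_0$ and $a_0$, and $a\le a_0$, it lies in $[3/4,5/4]$ on $I=[-c_0/a,c_0/a]$. Hence
\[
\tilde g_\sigma=g_\sigma\1_I+\varphi\1_{I^c}-\varphi\int_I(g_\sigma-\varphi)
\]
is a probability density, it is affine in $\sigma$, and $\tilde g_\sigma\ge\varphi/2$. We have $\int_I(g_\sigma-\varphi)=-\int_{I^c}(g_\sigma-\varphi)$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{trunc}
\int\frac{(\tilde g_\sigma-g_\sigma)^2}\varphi\le4\int_{I^c}\frac{(g_\sigma-\varphi)^2}\varphi\le Ce^{-c/a^2}.
\end{equation}
Below we bound the $\chi^2$-divergence, which dominates $\KL$, conditionally on $(T_1,T_2)=(t,t')$. We omit the indices $t,t'$ when they are fixed.

\paragraph{Step 3: even exponents.}
Take $h_T=\tilde g_{\tau_T}$. The conditional densities of $a\vartheta+\xi_1$ and $Z$ are $g_\kappa$ and $\tilde g_{\bar\tau}$. With $\sigma=\kappa-\bar\tau$,
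\[
\int\frac{g_\sigma^2}\varphi=\iint e^{a^2zz'}\sigma(dz)\,\sigma(dz')=\sum_{l>L}\frac{a^{2l}}{l!}\Big(\int z^l\,d\sigma\Big)^2\le Ca^{2p-2}.
\]
By \eqref{trunc} and $\tilde g_{\bar\tau}\ge\varphi/2$, the divergence is at most $Ca^{2p-2}=Cc_1^{2p-2}/n$. It remains to take $c_1$ small.

\paragraph{Step 4: other exponents.}
We first modify the law of $\vartheta$, so that $\kappa$ and $\bar\tau$ are replaced by measures that agree at all low frequencies. For $0<\omega\le1$, set
\[
b_{t,t'}=(\bar\tau_{t,t'}-\kappa_{t,t'})*\chi_\omega,\qquad b=\sum_{t,t'}|b_{t,t'}|,\qquad w=\int b .
\]
We identify these functions with the measures they define. The measure $\bar\tau-\kappa$ has finite support and annihilates the polynomials of degree at most $L$. Hence $\int b_{t,t'}=0$. By Taylor's formula, $|b_{t,t'}(z)|\le C\omega^{L+2}(1+\omega|z|)^{-p-3}$, with $C$ independent of $\omega$. It follows that
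\[
\int(1+|z|^p)\,b(z)\,dz\le C\omega^{L+1-p}.
\]
We now let $\vartheta$ have the conditional law
\[
\kappa'_{t,t'}=\frac{\kappa_{t,t'}+b_{t,t'}+b}{1+w},
\]
which is a probability measure. This increases $\E|\vartheta-T_1|^p$ by at most $C\omega^{L+1-p}$. We fix $\omega$ so small that (i) holds.

Take $h_T=(\tilde g_{\tau_T}+g_b)/(1+w)$. The two conditional densities are now $f=g_{\kappa'}$ and $\bar h=(\tilde g_{\bar\tau}+g_b)/(1+w)$. Their difference is given by
\[
(1+w)(f-\bar h)=g_\sigma+(g_{\bar\tau}-\tilde g_{\bar\tau}),\qquad\sigma=(\kappa-\bar\tau)-(\kappa-\bar\tau)*\chi_\omega .
\]
The Fourier transform of $\sigma$ is bounded and vanishes on $[-\omega,\omega]$. That of $g_\sigma$ is $e^{-y^2/2}\hat\sigma(ay)$. By Fourier inversion, $\|g_\sigma\|_\infty\le Ce^{-\omega^2/(2a^2)}$. Since $\int y^2|g_\sigma(y)|\,dy\le C$, we have $\int|g_\sigma|\le C\|g_\sigma\|_\infty^{2/3}$. Together with \eqref{trunc}, this gives $\int|f-\bar h|\le Ce^{-c/a^2}$.

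On the other hand, $f\le g_\kappa+2g_b$ and $\bar h\ge c(\varphi+g_b)$. Thus $\int f^3/\bar h^2\le C\int g_\kappa^3/\varphi^2+C\int g_b\le C$. By the Cauchy--Schwarz inequality,
\[
\int\frac{(f-\bar h)^2}{\bar h}\le\Big(\int|f-\bar h|\Big)^{1/2}\Big(\int\frac{|f-\bar h|^3}{\bar h^2}\Big)^{1/2}\le Ce^{-c/a^2}=C(en)^{-c/c_1^2}.
\]
For $c_1$ small, this is at most $\beta/n$ for all $n\ge1$. \qed

\subsubsection{Proof of Theorem~\ref{th:two}}
Choose $\eta$ such that $(C+1)(4\eta)^{1/p}\le1/2$. Apply Proposition~\ref{prop:key} with $\beta=10^{-4}$ and $n=N$. From $N$ independent copies of $a(T_1,T_2,T_3,\vartheta)$, we form vectors $t^1,t^2,t^3,\theta\in\R^N$. Given the triples, we draw vectors $Y^+$ and $Y^-$ with independent coordinates, using the densities $h_{(T_1,T_2,T_3)}$ and $h_{(T_3,T_2,T_1)}$ respectively.

The triple $T$ is exchangeable and $h_T$ is cyclically invariant. Therefore the six random vectors
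\[
(t^j,t^{j+1},Y^+),\qquad(t^{j+1},t^j,Y^-),\qquad j\in\Z/3\Z,
\]
have the same law. For each of them, run the procedure on the first two entries, with the third as data. Since $\Delta>0$, the points $t^j$ are distinct with probability $1-o(1)$. In that case, Lemma~\ref{lem:cycle} shows that the second entry is selected in at least one of the six runs. Hence $t^2$ is selected from $\{t^1,t^2\}$ on the data $Y^+$ with probability at least $1/6-o(1)$. Here and below, $o(1)$ does not depend on the procedure.

Now let $Y=\theta+\xi$. The divergence between the laws of $(t^1,t^2,Y)$ and $(t^1,t^2,Y^+)$ is at most $\beta$. By Pinsker's inequality, $t^2$ is selected on the data $Y$ with probability at least $1/6-1/100-o(1)$.

By the law of large numbers, the event
\[
\mathcal E=\big\{|\theta-t^1|_p^p\le2\eta\Delta a^p,\quad|t^1-t^2|_p^p\ge\Delta a^p/2\big\}
\]
has probability $1-o(1)$. For $N\ge N_0$, there is thus a value of $(t^1,t^2,\theta)$ in $\mathcal E$ for which $t^2$ is selected with conditional probability at least $1/7$. For this value,
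\[
|t^2-\theta|_p-C|t^1-\theta|_p\ge|t^1-t^2|_p-(C+1)|t^1-\theta|_p\ge\frac a2\Big(\frac\Delta2\Big)^{1/p}.
\]
Finally $aN^{1/p}=c_1r_p(1)$. The bounds on the norms follow from $\mathcal E$ and the boundedness of $T$. \qed

\subsubsection{Proof of Theorem~\ref{th:many}}
We use $k$ independent cycles, on $k$ blocks of coordinates. The criterion need not split over the blocks, so Lemma~\ref{lem:cycle} has to be replaced. The next lemma is proved by the polynomial argument used for the Sperner capacity of the cyclic triangle \cite{CFGLS,Blo}. We write $\mathbb F_3=\Z/3\Z$ and $|\sigma|=\sum_b\sigma_b$.

\begin{lemma}\label{lem:sperner}
Let $\mathbb F_3^k$ be totally ordered. For $x\in\mathbb F_3^k$, let $x+\sigma(x)$ be the least element of the cube $x+\{0,1\}^k$. The proportion of points $x$ with $|\sigma(x)|\le k/10$ is at most $e^{-k/13}$.
\end{lemma}
\begin{proof}
Call $y$ a winner if it is the least element of some cube $x+\{0,1\}^k$. For each winner, choose such an $x$ and set $Q_y(z)=\prod_b(z_b-x_b-2)$. This polynomial is nonzero exactly on the cube. Hence $Q_y(y)\ne0$, and $Q_y(y')=0$ for $y'<y$. The $Q_y$ are thus linearly independent. They are multilinear, so there are at most $2^k$ winners. The proportion in question is then at most
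\[
(2/3)^k\sum_{j\le k/10}\binom kj\le(2/3)^ke^{0.326k}\le e^{-k/13}.\qedhere
\]
\end{proof}

For $k<20$, Theorem~\ref{th:many} follows from Theorem~\ref{th:two} applied with the constant $7C$. Assume that $k\ge20$, and let $n=\lfloor N/k\rfloor$. Apply Proposition~\ref{prop:key} with this $n$, with $\beta=10^{-4}$, and with $\eta$ such that $(C+1)\eta\le2^{-p}/40$.

Form $k$ blocks of $n$ coordinates. On these coordinates, generate $t^1,t^2,t^3,\theta,Y^+$ and $Y$ as in the previous proof. On the remaining ones, let $t^j=\theta=0$, and let $Y^+$ and $Y$ be pure noise. For $x\in\mathbb F_3^k$, let $t(x)$ be the vector equal to $t^{x_b}$ on block $b$. We use the collection
\[
\M=\big\{t(\mathbf x+\sigma):\ \sigma\in\{0,1\}^k\big\},\qquad\mathbf x=(1,\dots,1),
\]
which is a function of $(t^1,t^2)$ and contains $t^1$.

Given the data, we order the points $x$ by the value of the criterion at $t(x)$, and then by the tie-breaking order. To separate points with the same vector $t(x)$, we attach independent uniform labels $\lambda_{b,j}$ to each block $b$ and each $j\in\mathbb F_3$, and we compare the $(\lambda_{b,x_b})_b$ lexicographically. The procedure selects $\tilde\theta=t(\mathbf x+\hat\sigma)$, where $\hat\sigma=\sigma(\mathbf x)$. Note that $\hat\sigma$ depends only on $t^1$, $t^2$, the data and the labels.

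Suppose first that the data are $Y^+$. The joint law is unchanged if the three points and their labels are permuted cyclically in any one block. All the $\sigma(x)$ therefore have the same law, and Lemma~\ref{lem:sperner} gives $\P(|\hat\sigma|\le k/10)\le e^{-k/13}$.

Now let the data be $Y$. The divergence between the laws of $(t^1,t^2,Y)$ and $(t^1,t^2,Y^+)$ is at most $\beta k$. We use the standard inequality $P(\mathcal E)\log(1/Q(\mathcal E))\le\KL(P,Q)+\log2$. It gives
\[
\P(|\hat\sigma|\le k/10)\le13\Big(\beta+\frac{\log2}k\Big)\le\frac12,\qquad\text{so that}\qquad\E|\hat\sigma|\ge\frac k{20}.
\]
Let $\Delta_b$ be the sum of the $|t_i^1-t_i^2|^p$ over block $b$, and let $\bar\Delta=na^p\Delta$ be its mean. If $N_0$ is large, then $\E|\Delta_b-\bar\Delta|\le\bar\Delta/40$. Hence
\[
\E\|\tilde\theta-t^1\|_p^p=\E\sum_b\hat\sigma_b\Delta_b\ge\frac{k\bar\Delta}{40},\qquad\E\|\theta-t^1\|_p^p\le\eta k\bar\Delta .
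\]
Since $\|\tilde\theta-\theta\|_p^p\ge2^{1-p}\|\tilde\theta-t^1\|_p^p-\|\theta-t^1\|_p^p$, we obtain
\[
\E\big[\|\tilde\theta-\theta\|_p^p-C\|t^1-\theta\|_p^p\big]\ge\frac{2^{-p}}{40}\,k\bar\Delta .
\]
The same bound holds conditionally on some value of $(t^1,t^2,\theta)$. Finally $kna^p\approx r_p(k)^p$, which gives both the remainder and the bound on the norms. \qed

\subsubsection{Proof of Corollary~\ref{cor:lines}}
We use the theorems in dimension $N-1$, with $2^pC$ in place of $C$. Let $b$ be the bound that they give on the norms of the points. It does not depend on the procedure. For $t\in\R^{N-1}$, let $S_t\subset\R^N$ be the line spanned by $(t,b)$, and consider the targets $(\theta,b)$. A one-step procedure for the lines $S_t$ is a one-step procedure for the points $t$, with $Y_N$ included in the auxiliary variable. If $\|t\|_p\le b$, then for all $\lambda\in\R$,
\[
\|\theta-t\|_p\le\|\theta-\lambda t\|_p+|1-\lambda|\,b\le2\,\|(\theta,b)-\lambda(t,b)\|_p .
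\]
Thus $\frac12\|\theta-t\|_p\le d_p((\theta,b),S_t)\le\|\theta-t\|_p$. The loss of $\tilde\theta$ is at least the distance from the target to the selected line, and the corollary follows. \qed

\subsection{Proofs of the results of Section~\ref{sec:np}}
\subsubsection{Proof of Theorem~\ref{th:wn}}
In both parts, $N$ is chosen so that $\e\sqrt N\rho_p(1/N)\approx N^{-s}$. Both sides are then of order $v_\e$.

(i) Let $\phi$ be a smooth function supported in $(0,1)$, with $\int\phi^2=1$. For $t\in\R^N$, set $f_t(x)=\sqrt N\sum_it_i\,\phi(Nx-i+1)$. Then
\[
\|f_t\|_{\Lp}=\|\phi\|_{\Lp}\sqrt N\,|t|_p,\qquad\|f_t^{(s)}\|_{\Lp}=\|\phi^{(s)}\|_{\Lp}N^{s+1/2}\,|t|_p .
\]
When $f=f_\theta$, the observation consists of a vector $Y$ as in \eqref{model} and of an independent component whose law does not depend on $\theta$. We treat the latter as an auxiliary variable. The procedure, restricted to the functions $f_t$, is then a one-step procedure for points of $\R^N$.

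Let $N$ be the largest integer with $A(\|\phi\|_{\Lp}+\|\phi^{(s)}\|_{\Lp})\,\e N^{s+1/2}\rho_p(1/N)\le R$. Theorem~\ref{th:two} provides $t,t',\theta$ such that $f_t,f_{t'},f_\theta$ belong to $\mathcal W$ and have the required properties.

(ii) Let $N$ be a power of two. Consider the $N$ periodized orthonormal scaling functions at this resolution, for a compactly supported wavelet basis of regularity larger than $s$. Let $\mathsf c(g)\in\R^N$ be the corresponding coefficients of $g$, and $P_N$ the orthogonal projection. We use the standard inequalities \cite{HKPT}
\[
\|P_Ng\|_{\Lp}\lesssim\sqrt N\,|\mathsf c(g)|_p\lesssim\|g\|_{\Lp},\qquad\|g-P_Ng\|_{\Lp}\lesssim N^{-s}\|g^{(s)}\|_{\Lp}.
\]
The empirical coefficients $Y$ follow \eqref{model} with $\theta=\mathsf c(f)$. We take $\Gamma(X,g)=\gamma(Y,\mathsf c(g))$ and no penalty, with the contrast of Theorem~\ref{th:even} if $p$ is even, and that of Theorem~\ref{th:all} with $k=2$ otherwise. We apply these theorems with both weights equal to $\log2$, so that the two penalties cancel in the even case. For either candidate $g$,
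\[
\|\tilde f-f\|_{\Lp}\lesssim\sqrt N\,|\mathsf c(\tilde f)-\mathsf c(f)|_p+N^{-s},\qquad
\E|\mathsf c(\tilde f)-\mathsf c(f)|_p^p\lesssim|\mathsf c(g-f)|_p^p+\e^p\rho_p(1/N)^p .
\]
Combining these bounds gives (ii). \qed

\subsubsection{Proof of Theorem~\ref{th:dens}}
\paragraph{A finite template.}
Let $b_0=0$. For $1\le i\le J-1$, let $b_i=2^{i-1}$, and set $B=b_{J-1}$ and $n_i=B/(b_i-b_{i-1})$. The $n_i$ are integers and $n_i\ge2$. Let $E$ be the following multiset of weighted words $w=(w_j)_{j\in\Z/J\Z}$:
\begin{itemize}
\item the $J$ rotations of $(b_{J-1},\dots,b_0)$, each with weight $B$;
\item the $J$ rotations of $(b_0,\dots,b_{J-1})$, each with weight $0$;
\item for each $i$, $n_i-1$ copies of each of the two words that alternate between $b_{i-1}$ and $b_i$, each copy with weight $n_ib_{i-1}/(n_i-1)$.
\end{itemize}
Denote this weight function by $\mu^+$. Let $\mu^-$ be the weight function obtained by exchanging the weights of the first two families.

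Fix $j$, and group the words according to the value of $(w_j,w_{j+1})$. The groups, and the average weights on each of them, are as follows.
\begin{center}
\begin{tabular}{l|cccc}
$(w_j,w_{j+1})$&$(b_i,b_{i-1})$&$(b_{i-1},b_i)$&$(0,B)$&$(B,0)$\\\hline
number of words&$n_i$&$n_i$&$1$&$1$\\
average $\mu_j^+$ of $\mu^+$&$b_i$&$b_{i-1}$&$B$&$0$\\
average $\mu_j^-$ of $\mu^-$&$b_{i-1}$&$b_i$&$0$&$B$
\end{tabular}
\end{center}
Let $q_j(w)=w_j$. The table shows that $\mu_j^+$ is obtained from $q_j$, and $\mu_j^-$ from $q_{j+1}$, by moving a mass $B$ from one word to another. All these functions on $E$ have the same total mass
\[
B+\sum_in_i(b_i+b_{i-1})=(3J-4)B\ge2JB .
\]

\paragraph{Random densities.}
Split $[0,1]$ into $M$ equal blocks, and each block into $|E|$ equal cells. Label the cells of each block by a uniform random bijection with $E$, independently over the blocks. After normalization, the functions $q_j$, $\mu^\pm$ and $\mu_j^\pm$ define random laws $Q_j$, $P^\pm$ and $P_j^\pm$. Each gives mass $1/M$ to every block. The laws $P_j^\pm$ are functions of $(Q_j,Q_{j+1})$, and
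\[
\TV(P_j^+,Q_j)=\TV(P_j^-,Q_{j+1})\le\frac1{2J}.
\]
On each cell, one of the densities of $Q_j$ and $Q_{j+1}$ is at least twice the other. Hence $h^2(Q_j,Q_{j+1})\ge1-2\sqrt2/3>1/18$.

\paragraph{Conclusion.}
Given the labels, draw $n$-samples $X^+$ from $P^+$ and $X^-$ from $P^-$. By Lemma~\ref{lem:cycle}, there is always an index $j$ such that the procedure, applied to $\{Q_j,Q_{j+1}\}$, selects $Q_{j+1}$ on $X^+$ or $Q_j$ on $X^-$. One of these $2J$ events has probability at least $1/(2J)$. We treat an event of the first kind, the other case being identical.

Given $(Q_j,Q_{j+1})$, the labelings of the blocks are still independent, and each is uniform among those compatible with this pair. Condition also on the blocks in which the observations fall. If these blocks are distinct, the observations are independent, and each has the law $P_j^+$ restricted to its block. The conditional law of $X^+$ given $(Q_j,Q_{j+1})$ is therefore within $n^2/M$ of $(P_j^+)^{\otimes n}$ in total variation.

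Take $M=6Jn^2$. On a sample from $P_j^+$, the procedure then selects $Q_{j+1}$ with probability at least $1/(2J)-1/(6J)=1/(3J)$. The same bound holds conditionally on some value of $(Q_j,Q_{j+1})$. We take $P=P_j^+$, $Q=Q_j$ and $Q'=Q_{j+1}$. \qed

\end{document}
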